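# Sample values as coiflet coefficients on an interval: an obstruction and the exact rate

Claude

*Autonomous unpublished manuscript*

Keywords: BOUNDARY WAVELETS; COIFLETS; ONE-POINT QUADRATURE; PRECONDITIONING

**Abstract**

On the real line, the coefficients of a smooth function with respect to a coiflet of order $m$ are given, to order $m$, by its sample values. This paper determines when the same can hold on an interval. Let $m\ge2$, and let $\nu$ be the first positive order at which the scaling function has a nonzero moment. Divide the interval into $K$ cells and keep the coiflets centred at least $W$ cells from the ends. Complete them in any way to an orthonormal family of at most $2K$ functions, and replace each coefficient by a multiple of one function value. For $W$ between a constant and $K/8$, we prove that the best $L^2$ error over the unit ball of $C^m$ has exact order
$$K^{-m}+K^{-2}(KW)^{1-\nu/2}.$$
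A bounded number of edge functions therefore preserves the order if and only if $\nu\ge 2m-1$, about twice what the definition of a coiflet requires. A 2-adic argument shows that, for $m\ge3$, no filter with at most $3m$ taps meets this condition. This excludes all of Daubechies' coiflets except the first. For her coiflet of order four, the number of edge functions needed for the full rate is of order $K^{1/3}$. Longer coiflets that meet the condition exist with any order and any finite smoothness.

## 1 Introduction

A fast wavelet transform takes scaling coefficients as input, whereas a statistician usually has noisy function values. Coiflets (Daubechies, 1992, 1993) were designed to close this gap. The low moments of their scaling function vanish, so each coefficient is nearly a multiple of one sample. Sweldens and Piessens (1994) analyse such one-point formulas on the line, and Monzón *et al.* (1999) study the filters.

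Survival times and most regression designs are confined to an interval. In their work on hazard rate estimation, Antoniadis, Grégoire and Nason (1999) use the interval bases of Cohen *et al.* (1993) and also take the scaling function to be a coiflet. Their Lemma 2 asserts a high order one-point formula uniformly over all scaling functions of a level, including those at the edges. We ask whether a basis with both properties exists.

In its literal form the formula cannot hold. Let $\Delta=1/K$, and let $g_0,\dots,g_{K-1}$ be orthonormal on $[0,1]$, with $f(t)=t$ in their span. If $\Delta^{-1/2}\langle f,g_k\rangle=k\Delta+o(\Delta)$ uniformly in $k$, Parseval's identity gives $1/3=1/3-\Delta/2+o(\Delta)$, which is false. This only shows that a Riemann sum needs end corrections. The real question arises once we may reweight the samples, move them, and choose the edge functions freely.

The established remedy is preconditioning. Cohen *et al.* (1993) multiply the samples near each end by a matrix. Johnstone and Silverman (2004, 2005) construct boundary coiflets with suitable preconditioners and use them to analyse thresholding of sampled data. These matrices mix observations, and in general they correlate the errors. Han and Michelle (2021) give very general constructions on the interval, together with an obstruction of a different kind, which concerns boundary conditions. To our knowledge it has not been decided whether preconditioning can be avoided, or what is lost without it.

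We show that the answer is governed by the moments $\mu_l=\int x^l\phi(x)\,dx$ of the scaling function in the range $m\le l\le 2m-3$, on which the definition of a coiflet of order $m$ imposes no vanishing condition. Under any one-point scheme, the inner product of the approximations to $f$ and $g$ depends only on the product $fg$. The edge parts of polynomials have this property only if those moments vanish. The resulting lower bound is matched by a construction in two steps.

**Step 1** Change $2m-1$ weights at each end, so as to remove the part of the discrepancy that depends only on products.

**Step 2** Spread what remains over $W$ cells, through a sequence of small corrections at dyadically increasing distances from the end.

The loss of about half the order resembles the barrier for diagonal-norm summation-by-parts operators (Kreiss and Scherer, 1974), whose weights also form a quadrature rule (Hicken and Zingg, 2013). Here there is no difference operator and the nodes are arbitrary. The weights in Step 1 are end corrections of the classical Gregory type; see Alpert (1999) for positive end corrections.

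Section 2 contains the results and Section 3 applies them to particular coiflets. Proofs are collected in the appendix.

## 2 One-point formulas on the interval

### 2.1 Notation and set-up

Let $\phi$ be a real, compactly supported scaling function with orthonormal integer translates and integral one. It satisfies $\phi(x)=2\sum_n h_n\phi(2x-n)$ for a finite real filter $(h_n)$. The symbol $H(z)=\sum_n h_nz^n$ satisfies $H(1)=1$ and
$$H(z)H(1/z)+H(-z)H(-1/z)=1. \tag{1}$$
Let $\psi$ be the wavelet with filter $(-1)^nh_{1-n}$. Fix an integer $M$ such that both filters vanish for $|n|>M$. Then $\phi$ and $\psi$ are supported in $[-M,M]$.

Throughout, $\phi$ is a *coiflet of order $m\ge2$*. This means that $H$ has a zero of order at least $m$ at $-1$, and that $\mu_l=0$ for $1\le l<m$. Write $\Pi_d$ for the polynomials of degree at most $d$. Then $\sum_kp(k)\phi(\cdot-k)=p$ for $p\in\Pi_{m-1}$.

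Define the *index* of $\phi$ by
$$\nu=\min\{l\ge1:\mu_l\ne0\}.$$
The function $\Phi(\theta)=\int e^{\theta x}\phi(x)\,dx$ satisfies $\Phi(2\theta)=H(e^\theta)\Phi(\theta)$. Hence $\nu$ is the order of the zero of $H-1$ at $z=1$, and it is finite. By (1), $H(e^\theta)H(e^{-\theta})=1+O(\theta^{2m})$, so $\nu$ is odd whenever $\nu<2m$. Consequently $\nu\ge\max(m,3)$, and either $\nu\le 2m-3$ or $\nu\ge2m-1$. Put
$$s=\min\{m,(\nu+1)/2\},$$
which is an integer not less than 2.

We work on $[0,1]$, with $K=2^N$, $\Delta=1/K$ and $\phi_{N,k}(t)=\Delta^{-1/2}\phi(t/\Delta-k)$. Let $\mathcal F$ be the set of $f\in C^m[0,1]$ whose derivatives of orders $0,\dots,m$ are bounded by one. By Taylor's formula,
$$|\langle f,\phi_{N,k}\rangle-\Delta^{1/2}f(k\Delta)|\le C\Delta^{m+1/2},\qquad f\in\mathcal F,\quad M\le k\le K-M. \tag{2}$$
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\phi$ and $m$.

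For an integer $W\ge M$, a *scheme of width $W$* is an operator
$$Sf=\sum_i c_i f(x_i)\,g_i .$$
Here $(g_i)$ is an orthonormal family of at most $2K$ functions in $L^2[0,1]$ that contains $\phi_{N,k}$ for $W\le k\le K-W$. The nodes $x_i\in[0,1]$ and the real multipliers $c_i$ are arbitrary. The remaining $g_i$, called edge functions, need not be local, smooth or refinable. An orthogonal preconditioner merely rotates the edge functions, so it is covered by this definition. We study
$$E(K,W)=\inf_S\ \sup_{f\in\mathcal F}\|f-Sf\|_2 ,$$
where the infimum is over all schemes of width $W$.

### 2.2 The edge parts of polynomials

For an integer $n\ge M$ and $p\in\Pi_{m-1}$, define on $[0,\infty)$
$$e_{n,p}=p-\sum_{k\ge n}p(k)\phi(\cdot-k)=\sum_{k<n}p(k)\phi(\cdot-k).$$
This function is supported in $[0,n+M]$ and is orthogonal to $\phi(\cdot-k)$ for $k\ge n$. In particular $\langle e_{n,p},e_{n,q}\rangle=\langle e_{n,p},q\rangle$. We write $e_{n,i}$ when $p=x^i$. With the Bernoulli numbers $B_l$, where $B_1=-1/2$, set
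$$\mathcal L_n[P]=\sum_{k=0}^{n-1}P(k)+\sum_{l\ge1}\frac{B_l}{l!}P^{(l-1)}(0).$$

**Lemma 1**
For $n\ge M$ and $0\le i,j<m$,
$$\langle e_{n,i},e_{n,j}\rangle=\mathcal L_n[x^{i+j}]+(-1)^i\frac{i!\,j!}{(i+j+1)!}\,\mu_{i+j+1}. \tag{3}$$

*Proof.* See the appendix.

The first term in (3) depends only on $i+j$, as it would for a quadrature rule. The second does not. If $\nu\le2m-3$ and $r=(\nu-1)/2$, then $1\le r\le m-2$ and
$$\langle e_{n,r},e_{n,r}\rangle-\langle e_{n,r-1},e_{n,r+1}\rangle=\gamma:=(-1)^r\,\frac{(r!)^2+(r-1)!\,(r+1)!}{\nu!}\,\mu_\nu\ne0. \tag{4}$$
The number $\gamma$ does not depend on $n$. Widening the edge region can therefore dilute this discrepancy, but cannot remove it.

### 2.3 The best attainable error

**Theorem 1**
Let $\phi$ be a coiflet of order $m\ge2$ and index $\nu$. There is an integer $A>M$, depending only on $\phi$ and $m$, such that for $K=2^N$ and $A\le W\le K/8$,
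$$c\left\{K^{-m}+K^{-2}(KW)^{1-\nu/2}\right\}\le E(K,W)\le C\left\{K^{-m}+K^{-2}(KW)^{1-\nu/2}\right\}. \tag{5}$$
The upper bound is attained by a scheme $Sf=\sum_{k=0}^K(\Delta w_k)^{1/2}f(k\Delta)g_k$ with the following properties.

(i) The weights $w_k$ lie in $[1/4,5/4]$, and at most $2m-1$ of them at each end differ from one.

(ii) The $g_k$ are an orthonormal basis of a space $V_N$ that does not depend on $W$. These spaces are nested, contain $\Pi_{m-1}$, and satisfy $\operatorname{dist}(f,V_N)\le C\Delta^m$ for $f\in\mathcal F$.

(iii) Each edge function is supported within distance $3W\Delta$ of one end.

*Proof.* See the appendix.

Thus moving the sampling points gains nothing in order over reweighting a few of them. When $\nu\le 2m-3$, the full rate $K^{-m}$ is attained exactly when $W$ is at least of order
$$K^{(2m-2-\nu)/(\nu-2)}. \tag{6}$$

The next result answers the question in the form in which it arose, one coefficient at a time.

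**Corollary 1**
(a) For $W=A$, the basis in Theorem 1 can be chosen with edge functions that are rescalings of functions independent of $N$, and so that
$$\max_{0\le k\le K}\left|\langle f,g_k\rangle-(\Delta w_k)^{1/2}f(k\Delta)\right|\le C\Delta^{s+1/2},\qquad f\in\mathcal F .$$

(b) Suppose that $\nu\le2m-3$, so that $s<m$, and fix $W\ge M$. For each large $N$, let an orthonormal family $(g_i)$ consist of the $\phi_{N,k}$ with $W\le k\le K-W$ and a bounded number of other functions. Suppose that its span approximates $\mathcal F$ uniformly to within $O(\Delta^m)$. Then there is $c'>0$ such that, for all large $N$ and all nodes and multipliers,
$$\sup_{f\in\mathcal F}\max_i|\langle f,g_i\rangle-c_if(x_i)|\ge c'\Delta^{s+1/2}.$$

*Proof.* See the appendix.

In short, a basis with approximation order $m$ and boundedly many edge functions can have one-point formulas of the accuracy (2) throughout the interval if and only if $\nu\ge2m-1$.

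### 2.4 Which coiflets are affected

Daubechies' coiflets have even order $m$ and $3m$ taps. They are obtained by solving quadratic equations, which have several solutions and no known general closed form. The following bound applies to all solutions at once. The length of a filter is the number of integers in the smallest interval containing its support.

**Theorem 2**
Let $H$ be a real Laurent polynomial satisfying (1), with $H(z)=1+O\{(z-1)^n\}$ for some $n\ge2$. Let $a$ be the least power of two with $a\ge n$. Let $b$ be the least power of two, possibly 1, with $b\ge n-a/2$. Then the filter has length at least $a+b+1$.

*Proof.* See the appendix.

**Corollary 2**
A coiflet of order $m\ge3$ and length at most $3m$ has $\nu\le2m-3$. In particular, Corollary 1(b) applies to every Daubechies coiflet of order at least four.

*Proof.* Otherwise Theorem 2 applies with $n=2m-1$. Then $a\ge2m$, so $a+b\ge n+a/2\ge3m-1$. Equality would force $a=2m$ and $b=m-1$. These are both powers of two only when $m=2$. Hence $a+b\ge 3m$, and the length is at least $3m+1$. ∎

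Longer filters can have any admissible odd index, and in particular can satisfy $\nu\ge2m-1$. The existence of finite orthogonal filters with prescribed derivatives is in the spirit of Lawton (2004). We include a direct proof, because we also want to control smoothness.

**Proposition 1**
For every $m\ge2$, every odd $\nu\ge m$ and every integer $\kappa\ge0$, there is a coiflet of order $m$ and index $\nu$ that belongs to $C^\kappa$.

*Proof.* See the appendix.

### 2.5 Binned estimation

If the samples have independent errors, the inputs to the transform under the scheme of Theorem 1 are still independent. Their variances are changed only by the factors $w_k$.

The scheme also shows that the mean integrated squared error bound of Antoniadis *et al.* (1999) survives the failure of their lemma, for every coiflet of order $m\ge2$. Consider $n$ independent right censored observations, and let $f^*$ be the subdensity of the observed failures. Put $J_k=[(k-\frac12)\Delta,(k+\frac12)\Delta)\cap[0,1]$, and let $U_k$ be the proportion of subjects observed to fail in $J_k$. Using the basis with $W=A$, let $\hat f$ be the orthogonal projection onto $V_j$ of
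$$\tilde f=\sum_{k=0}^K(\Delta w_k)^{1/2}\frac{U_k}{|J_k|}\,g_k .$$

**Proposition 2**
If $f^*\in C^m[0,1]$ and $8A\le2^j\le K$, then
$$\mathbb E\|\hat f-f^*\|_2^2=O(2^{-2jm}+\Delta^3+2^j/n).$$

*Proof.* See the appendix.

## 3 Examples

### 3.1 Daubechies' coiflets of orders two and four

Every coiflet of order two has $\nu\ge3=2m-1$. The six-tap coiflet therefore extends to the interval with no loss of order.

Order four is the one used in the simulations of Antoniadis *et al.* (1999). For a twelve-tap coiflet of this order, $\nu\ge 4$ and Corollary 2 gives $\nu\le5$. Since $\nu$ is odd, $\nu=5$ and
$$E(K,W)\asymp K^{-4}+K^{-7/2}W^{-3/2}.$$
With boundedly many edge functions, the one-point formulas have order three at best. The full $L^2$ rate needs $W$ of order $K^{1/3}$.

As a check, the filter tabulated by Daubechies (1992) has $\sum n^5h_n\approx-4.18$. This gives $\mu_5\approx-0.135$ and $\gamma=\mu_5/12\approx-0.011$.

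### 3.2 Higher orders

Table 1 lists the consequences of Theorem 1 and Corollary 1. The third row describes an even order coiflet whose next odd moment is nonzero. Such a coiflet loses almost half of its order at the ends.

Table 1: Accuracy of one-point schemes.

| Coiflet | Edge order $s$ | $L^2$ error, bounded $W$ | Order of $W$ needed for $K^{-m}$ |
|---|---|---|---|
| Daubechies, $m=2$ | 2 | $K^{-2}$ | 1 |
| Daubechies, $m=4$ | 3 | $K^{-7/2}$ | $K^{1/3}$ |
| $m\ge4$ even, $\nu=m+1$ | $m/2+1$ | $K^{-(m+3)/2}$ | $K^{(m-3)/(m-1)}$ |
| $\nu\ge2m-1$ | $m$ | $K^{-m}$ | 1 |

For Daubechies' coiflets of order $m\ge6$ we have proved only that $m+1\le\nu\le2m-3$. By (6), this already forces $W$ to be at least of order $K^{1/(2m-5)}$ for the full rate. For a given filter, $\nu$ is the least $l\ge1$ with $\sum n^lh_n\ne0$.

## Conclusion

With boundedly many edge functions, a coiflet of order $m\ge2$ keeps its one-point formula on an interval exactly when its moments of orders $1,\dots,2m-2$ vanish. None of Daubechies' coiflets beyond the first has this property. For them one must mix observations by a non-orthogonal preconditioner, accept a lower order, or modify a number of basis functions that grows as a power of $K$. Theorem 1 gives the exact trade-off between the last two options.

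We have not determined the shortest filter with $\nu\ge 2m-1$, nor whether $\nu=m+1$ for all of Daubechies' coiflets.

## Appendix

### Proof of Lemma 1

Let
$$\Lambda_n(\theta)=\frac{e^{n\theta}}{e^\theta-1}-\frac1\theta=\sum_{k=0}^{n-1}e^{k\theta}+\sum_{l\ge1}\frac{B_l}{l!}\theta^{l-1}.$$
This is analytic near zero, and $\Lambda_n^{(l)}(0)=\mathcal L_n[x^l]$. Fix a small $b<0$. For $|a|<|b|$, summing a geometric series gives
$$\int_0^\infty\Big\{e^{ax}-\sum_{k\ge n}e^{ak}\phi(x-k)\Big\}e^{bx}\,dx=\Lambda_n(a+b)\Phi(b)+\frac{\Phi(b)-1}{a+b}.$$

Differentiate $i$ times in $a$ at $a=0$. The left side becomes $\int e_{n,i}(x)e^{bx}\,dx$. Since $\Phi(-a)-1=O(a^m)$ and $i<m$, the derivative of the right side is unchanged if its last term is replaced by
$$\frac{\Phi(b)-\Phi(-a)}{a+b}=\sum_{l\ge1}\frac{\mu_l}{l!}\sum_{\alpha+\beta=l-1}(-a)^\alpha b^\beta ,$$
which is entire.

Both sides are now analytic in $b$ near zero, so we may differentiate $j$ times at $b=0$. The left side gives $\langle e_{n,i},x^j\rangle=\langle e_{n,i},e_{n,j}\rangle$. On the right, the factor $\Phi(b)=1+O(b^m)$ multiplying $\Lambda_n$ can be dropped, because $j<m$. This yields (3). ∎

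### Proof of Theorem 1

We use one standard consequence of Taylor's formula. Suppose that a linear operator reproduces $\Pi_{m-1}$. Suppose also that the $L^2$ norm of its output on each cell is at most $C\Delta^{1/2}$ times the supremum of its input within distance $C\Delta$ of that cell. Then its $L^2[0,1]$ error on a bounded set of $C^m$ functions is $O(\Delta^m)$. We call this the *local estimate*.

**Lower bound.** Let $S$ be a scheme of width $W$, and put $\varepsilon=\sup_{\mathcal F}\|f-Sf\|_2$.

Divide $[0,1]$ into $4K$ equal intervals. At least $2K$ of them have no node in their interior. Place a smooth bump of height $c\Delta^m$ in each of these. The sum belongs to $\mathcal F$, is annihilated by $S$, and has norm at least a constant times $\Delta^m$. Hence
$$\varepsilon\ge c\Delta^m. \tag{7}$$
If $\nu\ge2m-1$, the second term in (5) is at most $K^{-m}$, and the lower bound follows.

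Now let $\nu\le2m-3$, $r=(\nu-1)/2$ and $\ell=W\Delta\le1/8$. Fix a smooth function $\chi$ equal to one on $(-\infty,1/2]$ and to zero on $[2/3,\infty)$. For $i=r-1,r,r+1$, put
$$f_i(t)=t^i\chi(t),\qquad \tilde e_i(t)=\Delta^ie_{W,i}(t/\Delta).$$
Let $P$ be the orthogonal projection onto the span of the $\phi_{N,k}$ with $W\le k\le K-W$.

By the local estimate, the expansion $\sum_{k\in\mathbb Z}\langle f_i,\phi_{N,k}\rangle\phi_{N,k}$ on the line differs from $f_i$ by $O(\Delta^m)$ in $L^2[0,1]$. Since $(W+M)\Delta\le1/4$, the terms with $k>K-W$ vanish, and those with $k<W$ sum to $\tilde e_i$ on $[0,1]$. Therefore
$$\|(I-P)f_i-\tilde e_i\|_2\le C\Delta^m .$$
Set $u_i=(I-P)Sf_i$. Each $f_i$ is a fixed multiple of a member of $\mathcal F$, so (7) gives
$$\|u_i-\tilde e_i\|_2\le C\varepsilon. \tag{8}$$

We have $u_i=\sum' c_jf_i(x_j)g_j$, where the sum is over the edge functions. These are orthonormal, and $f_r^2=f_{r-1}f_{r+1}$. Hence
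$$\langle u_r,u_r\rangle-\langle u_{r-1},u_{r+1}\rangle=0.$$
By (4), the same expression formed from the $\tilde e_i$ equals $\gamma\Delta^\nu$.

Since $\|e_{W,i}\|_2^2=\langle e_{W,i},x^i\rangle$ and $e_{W,i}$ is supported in $[0,2W]$, we have $\|\tilde e_i\|_2\le(2\ell)^{i+1/2}\le(2\ell)^{r-1/2}$. With (8), this gives
$$|\gamma|\Delta^\nu\le C\varepsilon(\ell^{\,r-1/2}+\varepsilon).$$
Thus $\varepsilon\ge c\min\{\Delta^\nu\ell^{1-\nu/2},\Delta^{\nu/2}\}$. Because $\ell\ge\Delta$ and $\nu\ge3$, the first entry is the smaller. It equals $K^{-2}(KW)^{1-\nu/2}$, which together with (7) proves the lower bound.

**Upper bound.** We construct the left end on $[0,\infty)$ with unit spacing. The right end is obtained by applying the same construction to $\phi(-\cdot)$, which has the same order and index.

*(a) The weights.* Put
$$\lambda=(-1)^{s-1}\frac{\{(s-1)!\}^2\,\mu_{2s-1}}{(2s-1)!\,(2s-2)!},\qquad \Gamma[P]=\sum_{l\ge2}\frac{B_l}{l!}P^{(l-1)}(0)+\lambda P^{(2s-2)}(0).$$
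Since $s\ge2$, the functional $\Gamma$ involves only derivatives of positive order. For a positive integer $d$, Lagrange interpolation therefore gives
$$\Gamma[P]=\sum_{i=0}^{2m-2}\gamma_iP(id),\qquad P\in\Pi_{2m-2},$$
with $\gamma_i=O(1/d)$. Fix $d$ so that all $|\gamma_i|\le1/4$. Set $w_0=\frac12+\gamma_0$, $w_{id}=1+\gamma_i$ for $1\le i\le2m-2$, and $w_k=1$ otherwise.

For $n>\max\{M,(2m-2)d\}$, consider the symmetric form
$$\beta(p,q)=\langle e_{n,p},e_{n,q}\rangle-\sum_{k=0}^{n-1}w_kp(k)q(k)$$
on $\Pi_{m-1}$. By Lemma 1,
$$\beta(x^i,x^j)=(-1)^i\frac{i!\,j!}{(i+j+1)!}\mu_{i+j+1}-\lambda\,(2s-2)!\,\mathbf I_{[i+j=2s-2]} .$$
So $\beta$ does not depend on $n$. It vanishes when $i+j<2s-2$, because $\nu\ge 2s-1$. It also vanishes when $i=j=s-1$, by the choice of $\lambda$. In particular $\beta=0$ on $\Pi_{s-1}\times\Pi_{s-1}$.

Let $X$ be the space of square summable sequences indexed by $k\ge0$, with inner product $\sum w_kx_ky_k$ and coordinate vectors $\delta_k$. Let $X_n$ be the span of $\delta_0,\dots,\delta_{n-1}$, and put $R_np=\sum_{k<n}p(k)\delta_k$. Define $Q_n$ to be the self-adjoint operator with range in $R_n\Pi_{m-1}$ for which $\langle Q_nR_np,R_nq\rangle=\beta(p,q)$.

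For large $n$, comparison of Riemann sums with integrals on $\Pi_{m-1}$ shows that the coefficient of $x^i$ in $p$ is at most $Cn^{-i-1/2}\|R_np\|$ in absolute value. Since only terms with $i+j\ge2s-2$ occur in $\beta$,
$$\|Q_n\|\le Cn^{-(2s-1)}. \tag{9}$$
Choose $A>\max\{M,(2m-2)d\}$ so large that (9) holds and $\|Q_n\|\le1/2$ for all $n\ge A$, at both ends.

*(b) The spaces.* Let $\mathcal E$ be spanned by the $e_{A,p}$, $p\in\Pi_{m-1}$, and by the wavelets $\psi(\cdot-k)$, $A\le k<2A-m$. The map $p\mapsto e_{A,p}$ is injective, since $e_{A,p}=p$ on $[0,A-M]$. The wavelets are supported in $[0,\infty)$, so they are orthogonal to the $e_{A,p}$. Thus $\mathcal E$ has dimension $A$. Its members are supported in $[0,3A]$ and are orthogonal to $\phi(\cdot-k)$ for $k\ge A$.

For $K\ge8A$, let $V_N$ be spanned by the two rescaled edge spaces and by the $\phi_{N,k}$ with $A\le k\le K-A$. It has dimension $K+1$ and contains $\Pi_{m-1}$.

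For nesting, the refinement equations express $\phi_{N,k}$ and the rescaled wavelets through the $\phi_{N+1,l}$ with $A\le l\le2K-A$, because $A\ge M$. For the same reason, $e_{A,p}(\cdot/2)-e_{A,p(\cdot/2)}$ is a combination of the $\phi(\cdot-l)$ with $l\ge A$. It is supported in $[0,4A]$, so by orthonormality only indices $l\le5A$ occur. Hence $V_N\subset V_{N+1}$.

By the definition of $Q_A$, the map $R_Ap\mapsto e_{A,p}$ is isometric when $X_A$ carries the inner product given by $I+Q_A$. Extend it to an isometry of $X_A$ onto $\mathcal E$, and send $\delta_k$ to $\phi(\cdot-k)$ for $k\ge A$. The resulting operator $T$ satisfies
$$T^*T=I+Q_A .$$
Using $T$ at both ends and rescaling gives an operator $S^0$ from samples to $V_N$ that reproduces $\Pi_{m-1}$. By the local estimate,
$$\|f-S^0f\|_2\le C\Delta^m,\qquad f\in\mathcal F. \tag{10}$$
This proves the approximation property in (ii). The operator $S^0$ is a preconditioned rule, and it remains to make it isometric.

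*(c) Moving the discrepancy outwards.* We need an elementary fact. Let $G$ and $G'$ be self-adjoint operators on a Euclidean space of dimension at most $2m$, both within $\eta\le1/2$ of the identity. Suppose that their forms agree on a subspace $Y$. Then there is an operator $Z$ with
$$Z^*GZ=G',\qquad Z|_Y=I,\qquad\|Z-I\|\le C\eta. \tag{11}$$
To see this, take an orthonormal basis that begins with a basis of $Y$. Write $G=R^*R$ and $G'=R'^*R'$ with upper triangular Cholesky factors. Their leading blocks coincide, so $Z=R^{-1}R'$ fixes $Y$. The norm bound holds because the Cholesky factor is a smooth function of the matrix.

Put $n_j=2^jA$, and let $J$ satisfy $n_J\le W<2n_J$. For $1\le j\le J$, apply (11) on the space $R_{n_{j-1}}\Pi_{m-1}+R_{n_j}\Pi_{m-1}$, with
$$G=I+Q_{n_{j-1}},\qquad G'=I+Q_{n_j},\qquad Y=R_{n_j}\Pi_{m-1}.$$
The two forms agree on $Y$, since both $Q$'s represent $\beta$ there. Extend the resulting operator by the identity on the orthogonal complement, where both $Q$'s vanish, and call it $Z_j$.

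Apply (11) once more, on $R_{n_J}\Pi_{m-1}$, with
$$G=I+Q_{n_J},\qquad G'=I,\qquad Y=R_{n_J}\Pi_{s-1},$$
and extend in the same way to obtain $Z_{J+1}$.

Then $U=TZ_1\cdots Z_{J+1}$ satisfies $U^*U=I$, so the functions $g_k=w_k^{-1/2}U\delta_k$ are orthonormal. They equal $\phi(\cdot-k)$ for $k\ge n_J$. Those with $k<n_J$ span
$$\mathcal E\oplus\operatorname{span}\{\phi(\cdot-k):A\le k<n_J\},$$
and so are supported in $[0,3n_J]$. Since $3n_J\le3K/8$, the two ends do not interfere. After rescaling we obtain a scheme $S$ of width $W$ with properties (i)–(iii).

*(d) The error.* If $s=m$, then $\beta=0$, every $Z_j$ is the identity, and $S=S^0$. The bound follows from (10).

Otherwise $2s-1=\nu\ge m$. We use the identity
$$U-T=\sum_{j=1}^{J+1}TZ_1\cdots Z_{j-1}(Z_j-I),$$
in which $\|TZ_1\cdots Z_{j-1}\|^2=\|I+Q_{n_{j-1}}\|\le3/2$.

Let $F=\sum_{k<n_J}f(k\Delta)\delta_k$ with $f\in\mathcal F$. For $j\le J$, the operator $Z_j-I$ involves only the first $n_j$ coordinates and annihilates $R_{n_j}\Pi_{m-1}$. Subtracting a Taylor polynomial and using (9) and (11), we obtain
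$$\|(Z_j-I)F\|\le Cn_j^{-\nu}\,n_j^{1/2}(n_j\Delta)^m\le Cn_j^{1/2}\Delta^m .$$
These bounds sum to at most $CW^{1/2}\Delta^m$. The last operator $Z_{J+1}-I$ annihilates $R_{n_J}\Pi_{s-1}$, so
$$\|(Z_{J+1}-I)F\|\le CW^{-\nu}\,W^{1/2}(W\Delta)^s=CW^{1-\nu/2}\Delta^{(\nu+1)/2}.$$
Rescaling to $[0,1]$ multiplies norms by $\Delta^{1/2}$. Hence
$$\|Sf-S^0f\|_2\le C\Delta^m+CW^{1-\nu/2}\Delta^{1+\nu/2}.$$
Together with (10), this proves the upper bound. ∎

### Proof of Corollary 1

(a) For $W=A$ we have $J=0$, and $U=TZ_1$ does not depend on $N$. It maps $R_Ap$ to $e_{A,p}$ for $p\in\Pi_{s-1}$. For such $p$ and $k<A$,
$$\langle p,g_k\rangle=\langle e_{A,p},g_k\rangle=w_k^{-1/2}\langle R_Ap,\delta_k\rangle=w_k^{1/2}p(k).$$
Taylor's formula gives the bound for the edge functions, and (2) gives it for the others.

(b) Increasing $W$ if necessary, assume $W\ge A$. Let $\eta$ be the supremum in the statement. Form a scheme from the given nodes and multipliers for the edge functions, and from those in (2) for the interior functions. By orthogonality and the approximation assumption,
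$$\sup_{f\in\mathcal F}\|f-Sf\|_2=O(\Delta^m+\eta).$$
By Theorem 1, the left side is at least a constant times $\Delta^{1+\nu/2}=\Delta^{s+1/2}$. Since $s+\frac12<m$, the claim follows. ∎

### Proof of Theorem 2

We apply a 2-adic valuation to real numbers, a device familiar from Monsky (1970). The field generated by $\sqrt2$ and the coefficients of $H$ is finitely generated over $\mathbb Q$, so it embeds in an algebraic closure of $\mathbb Q_2$. It therefore has a real valuation $v$ with $v(2)=1$. Extend $v$ to polynomials in a variable $u$ by taking the least valuation of a coefficient, and then to rational functions by taking differences. Call an element integral if $v\ge0$. A bar denotes reduction modulo elements of positive valuation. The residue field has characteristic two.

Put $z=1-2u$, so that $v(z)=0$ and $\bar z=1$. The substitutions $z\mapsto-z$ and $z\mapsto1/z$ become
$$u^\sigma=1-u,\qquad u^*=u-\frac{2u(1-u)}{z}.$$
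For an integral polynomial $G$, Taylor's formula gives
$$v\{G^*-G-(u^*-u)G'\}\ge2. \tag{12}$$
In particular $\overline{G^*}=\bar G$.

Suppose that the length is at most $a+b$. Write $H=z^{-D}F(u)$, where $D$ is an integer and $F$ is a polynomial with $\deg F<a+b$. Since $b<2(n-a/2)$, we have $a+b<2n$. Equation (1) becomes
$$FF^*+(FF^*)^\sigma=1. \tag{13}$$
Moreover $F=(1-2u)^D+O(u^n)$. So the coefficients of $u^0,\dots,u^{n-1}$ in $F-1$ are even integers.

We use the following observation repeatedly.

(∗) Over the residue field, a $\sigma$-invariant polynomial of degree less than $2n$ that is divisible by $u^n$ is zero.

Indeed, such a polynomial is also divisible by $(1-u)^n$.

*Step 1: $F$ is integral.* Otherwise $F=\xi G$ for a scalar $\xi$ with $v(\xi)<0$, where $v(G)=0$. Then $u^n$ divides $\bar G$. Dividing (13) by $\xi^2$ and reducing gives $(\bar G+\bar G^\sigma)^2=0$. Thus $\bar G$ is $\sigma$-invariant, and (∗) gives $\bar G=0$, a contradiction.

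*Step 2: $\bar F=1+u^a$.* Reducing (13) gives $\bar F+\bar F^\sigma=1$. Since $a$ is a power of two, $F_0=1+u^a$ satisfies the same equation modulo 2. Since $n\le a<2n$, (∗) applies to $\bar F-\bar F_0$.

*Step 3: the next order.* As $a$ is even, $\overline{F'}=0$. By (12), $v(F^*-F)>1$. Hence (13) gives
$$v\{F^2+(F^\sigma)^2-1\}>1.$$
Write $F+F^\sigma=1+\epsilon$, where $v(\epsilon)>0$. Then
$$F^2+(F^\sigma)^2-1=\epsilon^2+2\epsilon-2FF^\sigma,$$
so $v(\epsilon^2-2FF^\sigma)>1$. By Step 2, the reduction of $FF^\sigma$ is $\{u(1+u)\}^a$. It follows that $v(\epsilon)=1/2$ and
$$\overline{\epsilon/\sqrt2}=\{u(1+u)\}^{a/2}. \tag{14}$$

*Step 4: the contradiction.* Put $G=(F-F_0)/\sqrt2$. Its degree is less than $a+b$, and its first $n$ coefficients have positive valuation. Since $F_0+F_0^\sigma\equiv1$ modulo 2, the polynomial $G+G^\sigma$ is integral, with reduction (14).

If $v(G)<0$, normalize $G$ to have valuation zero and reduce. This gives a nonzero $\sigma$-invariant polynomial that contradicts (∗). So $G$ is integral, $u^n$ divides $\bar G$, and
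$$\bar G+\bar G^\sigma=\{u(1+u)\}^{a/2}.$$

The polynomial $u^b\{u(1+u)\}^{a/2}$ satisfies the same equation, because $u^b+(1+u)^b=1$ in characteristic two. It is divisible by $u^n$, because $b+a/2\ge n$, and its degree is $a+b<2n$. By (∗) it equals $\bar G$. This contradicts $\deg G<a+b$. ∎

### Proof of Proposition 1

We regard symbols as functions of $\xi$, with $z=e^{-i\xi}$. Choose $q\ge m$ with $2q>\nu$. Let $D$ be the symbol of Daubechies' scaling function $\phi_D$ with $q$ vanishing wavelet moments, and put $\tilde D(\xi)=e^{-i\xi}\overline{D(\xi+\pi)}$.

We use the following facts from Daubechies (1992, Chapters 6 and 7).

* $|D(\xi)|\ge|\cos(\xi/2)|^q$ and $|D(\xi)|=1+O(\xi^{2q})$.
* $|\hat\phi_D(\xi)|=O(|\xi|^{-\rho_q})$ at infinity, where $\rho_q\to\infty$ as $q\to\infty$.
* A trigonometric polynomial that satisfies (1), equals one at the origin and has no zero on $[-\pi/2,\pi/2]$ generates an orthonormal scaling function.

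Near zero, $\arg D$ is odd. Choose a real sine polynomial $\theta$ with
$$\theta(2\xi)+\arg D(\xi)=\xi^\nu+O(\xi^{2q}).$$
Put $\Sigma(\omega)=\sin^{2q}(\omega/2)$ and fix a small $\eta>0$. Since $|\theta(\omega)|$ is bounded by a multiple of $|\sin(\omega/2)|$, for large $n$ the sum $\alpha_0=\sum_{k<n}(i\theta)^k/k!$ satisfies
$$|\alpha_0-e^{i\theta}|\le|\theta|^n/n!\le\eta\Sigma .$$
The trigonometric polynomial $\alpha_1=(1-\eta\Sigma)\alpha_0$ has real coefficients as a polynomial in $e^{\pm i\omega}$, and $(1-\eta\Sigma)^2\le|\alpha_1|\le1$. By the Fejér–Riesz theorem, there is another such polynomial $\alpha_2$ with $|\alpha_2|^2=1-|\alpha_1|^2\le4\eta\Sigma$.

Define
$$H(\xi)=\alpha_1(2\xi)D(\xi)+\alpha_2(2\xi)\tilde D(\xi).$$
The vectors $(D(\xi),D(\xi+\pi))$ and $(\tilde D(\xi),\tilde D(\xi+\pi))$ are orthonormal, so $H$ satisfies (1). Near zero, $H=1+i\xi^\nu+o(\xi^\nu)$. Also
$$|\alpha_2(2\xi)|\le2\sqrt\eta\,|\sin\xi|^q\le2^{q+1}\sqrt\eta\,|D(\xi)|,$$
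so $|D|/2\le|H|\le2|D|$ when $\eta$ is small. Thus $H$ has a zero of order $q$ at $\pi$ and none on $[-\pi/2,\pi/2]$. It generates a coiflet $\phi$ of order $m$ and index $\nu$.

For smoothness, let $j\ge0$ be least with $2^{-j}|\xi|\le\pi$. Since $|\hat\phi|\le1$ and $|\hat\phi_D|$ is bounded below on $[-\pi,\pi]$,
$$|\hat\phi(\xi)|\le2^j\prod_{l=1}^j|D(2^{-l}\xi)|\le C_q(1+|\xi|)\,|\hat\phi_D(\xi)| .$$
Taking $q$ so large that $\rho_q>\kappa+2$ gives $\phi\in C^\kappa$. ∎

### Proof of Proposition 2

The mean of $U_k/|J_k|$ is $f^*(k\Delta)+O(\Delta^2)$ for $0<k<K$, and $f^*(k\Delta)+O(\Delta)$ for $k=0,K$. By orthonormality, $\|\mathbb E\tilde f-Sf^*\|_2^2=O(\Delta^3)$. Theorem 1 gives $\|Sf^*-f^*\|_2=O(\Delta^2)$ and $\operatorname{dist}(f^*,V_j)=O(2^{-jm})$. The integrated squared bias of $\hat f$ is therefore $O(2^{-2jm}+\Delta^3)$.

For a unit vector $g\in V_j$, we have $\langle\tilde f,g\rangle=\sum_ka_kU_k$ with $|a_k|\le C\Delta^{-1/2}|\langle g_k,g\rangle|$. The counts $nU_k$ are multinomial and $\mathbb EU_k=O(\Delta)$. Hence
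$$\operatorname{Var}\langle\tilde f,g\rangle\le n^{-1}\sum_ka_k^2\,\mathbb EU_k=O(n^{-1}).$$
Summing over an orthonormal basis of $V_j$, which has $2^j+1$ members, completes the proof. ∎

## References

Alpert, B.K. (1999) Hybrid Gauss-trapezoidal quadrature rules. *SIAM J. Sci. Comput.*, **20**, 1551–1584.

Antoniadis, A., Grégoire, G. and Nason, G. (1999) Density and hazard rate estimation for right censored data using wavelet methods. *J. R. Statist. Soc.* B, **61**, 63–84.

Cohen, A., Daubechies, I. and Vial, P. (1993) Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harm. Anal.*, **1**, 54–81.

Daubechies, I. (1992) *Ten lectures on wavelets.* Philadelphia: SIAM.

Daubechies, I. (1993) Orthonormal bases of compactly supported wavelets II. Variations on a theme. *SIAM J. Math. Anal.*, **24**, 499–519.

Han, B. and Michelle, M. (2021) Wavelets on intervals derived from arbitrary compactly supported biorthogonal multiwavelets. *Appl. Comput. Harm. Anal.*, **53**, 270–331.

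Hicken, J.E. and Zingg, D.W. (2013) Summation-by-parts operators and high-order quadrature. *J. Comput. Appl. Math.*, **237**, 111–125.

Johnstone, I.M. and Silverman, B.W. (2004) Boundary coiflets for wavelet shrinkage in function estimation. *J. Appl. Prob.*, **41A**, 81–98.

Johnstone, I.M. and Silverman, B.W. (2005) Empirical Bayes selection of wavelet thresholds. *Ann. Statist.*, **33**, 1700–1752.

Kreiss, H.-O. and Scherer, G. (1974) Finite element and finite difference methods for hyperbolic partial differential equations. In *Mathematical aspects of finite elements in partial differential equations* (C. de Boor, ed.), 195–212. New York: Academic Press.

Lawton, W. (2004) Hermite interpolation in loop groups and conjugate quadrature filter approximation. *Acta Appl. Math.*, **84**, 315–349.

Monsky, P. (1970) On dividing a square into triangles. *Am. Math. Monthly*, **77**, 161–164.

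Monzón, L., Beylkin, G. and Hereman, W. (1999) Compactly supported wavelets based on almost interpolating and nearly linear phase filters (coiflets). *Appl. Comput. Harm. Anal.*, **7**, 184–210.

Sweldens, W. and Piessens, R. (1994) Quadrature formulae and asymptotic error expansions for wavelet approximations of smooth functions. *SIAM J. Numer. Anal.*, **31**, 1240–1264.
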